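# Fixed transaction costs, periodic dividend decisions and the time of ruin for spectrally negative Lévy processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether fixed transaction costs and infrequent (Poissonian) dividend decisions make a company safer or more fragile. The company follows the $(b_u,b_l)$ strategy that maximises dividends and starts at or below the upper barriers being compared. Risk is measured by the probability of ruin, discounted at the shareholders' rate $\delta$.

For a spectrally negative Lévy surplus with a log-convex Lévy density, we show that a higher cost or rarer decisions never increase this risk. For completely monotone densities they strictly reduce it, except for Brownian motion and the Cramér–Lundberg model with exponential claims. In these two models they have no effect while the lower barrier is positive. Log-convexity is necessary among Cramér–Lundberg models with continuous, strictly decreasing claim densities, and the theorem fails at every discount rate other than $\delta$.

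The proof rests on a new property of scale functions: if the Lévy density is log-convex, then so is $W'^2-WW''$.

**Keywords:** periodic dividends; fixed transaction costs; time of ruin; scale functions; log-convexity

## 1. Introduction

Risk theory has two classical criteria for assessing an insurer. One is the probability of ruin. The other, due to de Finetti (1957), is the expected present value of dividends. Barrier-type strategies make ruin certain, so their safety is often measured by the *discounted ruin probability* $\mathbb E_x[e^{-\delta\tau}]$, where $\tau$ is the time of ruin and $\delta$ the shareholders' discount rate. Thonhauser and Albrecher (2007) include this quantity in the objective, and Hernández, Junca and Moreno-Franco (2018) use it as a constraint.

Two frictions have been added to de Finetti's problem. The first is a fixed cost $\kappa$ on each payment, treated for spectrally negative Lévy processes by Loeffen (2009a) and, with Parisian ruin, by Renaud (2023). The second restricts payments to the arrival times of a Poisson process of rate $\gamma$ (Albrecher, Cheung and Thonhauser, 2011; Noba, Pérez, Yamazaki and Yano, 2018). Avanzi, Lau and Wong (2020) combine the two. For a completely monotone Lévy density, they prove that it is optimal to reduce the surplus to a level $b_l$ whenever it exceeds a level $b_u$ at a decision time.

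They also prove that $b_l$ and $b_u$ lie on either side of the cost-free barrier. A cost thus makes the company wait longer, but keep less capital after each payment. Their numerical study shows a similar conflict for $\gamma$: rarer decisions delay payments, but both barriers fall in response. *Once the company has adapted its strategy, does a friction make it safer or more fragile?*

We have not found this question in the literature. The closest result is that of Hernández et al. (2018), who show for continuous decisions that $\mathbb E_x[e^{-\delta\tau}]$ is non-increasing in each barrier separately. This gives no sign when the barriers move in opposite directions.

In this paper, we answer the question for the dividend-maximising $(b_u,b_l)$ strategy, started at or below the upper barriers being compared.

1. If the Lévy density is log-convex, then $\mathbb E_x[e^{-\delta\tau}]$ is non-increasing in $\kappa$ and non-decreasing in $\gamma$ (Theorem 7.2).
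2. For completely monotone densities the monotonicity is strict, with two exceptions. For Brownian motion and for the Cramér–Lundberg model with exponential claims, the conflicting effects cancel exactly as long as $b_l>0$ (Theorem 7.2).
3. For every continuous, strictly decreasing claim density that is not log-convex, the monotonicity fails for some premium rate and some $\delta$ (Theorem 8.1).
4. Statement 1 fails if ruin is discounted at any rate other than $\delta$. Moreover, for a log-convex density, finite $\gamma$ and a positive cost-free barrier, a small cost always *shortens* the expected lifetime (Section 9).

These results need more information on the scale function $W$ than is currently available. Loeffen (2008) and Kyprianou, Rivero and Song (2010) obtained convexity properties of $W'$. Loeffen and Renaud (2010) improved on both by showing that $W'$ is log-convex when the Lévy tail is log-convex. We prove a property of one order higher: $W'^2-WW''$ is log-convex when the Lévy density is (Theorem 5.1). A log-convex tail is not enough for statement 1.

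The paper is organised as follows. Sections 2–4 present the model, the scale functions and the main assumption. Section 5 proves the new property of scale functions, and Section 6 characterises the barriers. The main theorem is in Section 7, and its sharpness is studied in Sections 8 and 9. Section 10 gives examples and Section 11 concludes.

## 2. The model

The surplus before dividends is a spectrally negative Lévy process $X$ with non-monotone paths, started at $x$ under $\mathbb P_x$. We assume throughout that its Lévy measure has a density, so that its Laplace exponent is
$$
\psi(\theta)=c_0\theta+\frac{\sigma^2}{2}\theta^2+\int_0^\infty\big(e^{-\theta y}-1+\theta y1_{\{y<1\}}\big)\eta(y)\,dy .
$$
Write $\bar\eta(x)=\int_x^\infty\eta(y)\,dy$. If $\sigma=0$ and $\lambda:=\bar\eta(0)<\infty$, then $X$ is a *Cramér–Lundberg process* with premium rate $c=c_0+\int_0^1y\eta(y)\,dy>0$.

A *regime* is a pair $(\kappa,\gamma)\in[0,\infty)\times(0,\infty]$. Each payment costs the shareholders $\kappa$. If $\gamma<\infty$, payments are allowed only at the arrival times of an independent Poisson process of rate $\gamma$. If $\gamma=\infty$, they are allowed at all times. We call $(0,\infty)$ the *frictionless* regime.

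**Definition 2.1.** Let $0\le b_l\le b_u$. The $(b_u,b_l)$ strategy reduces the surplus to $b_l$ whenever a payment is allowed and the surplus is at least $b_u$. If $\gamma=\infty$ and $\kappa>0$, we require $b_l<b_u$. In the frictionless regime we take $b_l=b_u$, and the strategy is reflection at this level.

In formulas we abbreviate $u=b_u$, $l=b_l$ and $g=u-l$. The ruin time $\tau$ is the first time at which the controlled surplus goes below zero. The value $V(x)$ is the expected sum of dividends until ruin, net of costs and discounted at rate $\delta>0$.

## 3. Scale functions

For $q\ge0$, let $\phi_q$ be the largest non-negative root of $\psi(\theta)=q$. The scale functions are defined on $[0,\infty)$ by
$$
\int_0^\infty e^{-\theta x}W_q(x)\,dx=\frac1{\psi(\theta)-q}\quad(\theta>\phi_q),\qquad Z_q(x)=1+q\int_0^xW_q(y)\,dy .
$$
We write $W=W_\delta$. Derivatives at $0$ are right limits, and $*$ denotes convolution on $[0,\infty)$.

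We use the following standard facts; see Kuznetsov, Kyprianou and Rivero (2012) and Loeffen (2009b). The function $W_q$ is strictly increasing, log-concave and $C^1$ on $(0,\infty)$. For $q>0$, $e^{-\phi_qx}W_q(x)$ increases to a finite limit, so that $W_q'\ge\phi_qW_q\to\infty$. The ruin time $\tau_0$ of $X$ satisfies
$$
h_q(x):=\mathbb E_x[e^{-q\tau_0}]=Z_q(x)-\frac q{\phi_q}W_q(x),\qquad q>0. \tag{3.1}
$$
For a Cramér–Lundberg process, Laplace inversion gives
$$
cW_q=1+(q+\bar\eta)*W_q. \tag{3.2}
$$

Fix a regime and a pair $(u,l)$. Let $\xi$ be exponential with rate $\phi_{\gamma+q}$, with $\xi=0$ if $\gamma=\infty$. Define
$$
\langle f\rangle_q=\mathbb E\int_l^{u+\xi}f(y)\,dy=\int_0^\infty f(y)m(y)\,dy,\qquad m(y)=\mathbb P(l<y<u+\xi).
$$
In the frictionless regime, put $\langle f\rangle_q=f(u)$ instead. When no subscript is shown, $q=\delta$. Finally, set
$$
C=\frac{\langle1\rangle-\kappa}{\langle W'\rangle},\qquad R_q=\frac{\langle W_q\rangle_q}{\langle W_q'\rangle_q},\qquad R=R_\delta .
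$$

**Lemma 3.1.** *For $0\le x\le u$ and $q>0$,*
$$
V(x)=CW(x),\qquad \mathbb E_x[e^{-q\tau}]=Z_q(x)-qR_qW_q(x),\qquad \mathbb E_x[\tau]=R_0W_0(x)-\int_0^xW_0(y)\,dy .
$$

The first formula is due to Avanzi et al. (2020), and to Loeffen (2009a) for $\gamma=\infty$. The second is a dividends–penalty identity in the sense of Gerber, Lin and Yang (2006); for $\gamma=\infty$ see Avram, Palmowski and Pistorius (2015). Appendix A gives a short proof.

**Definition 3.2.** A pair $(u,l)$ is *best* in a regime if it maximises $C$. The maximum is denoted by $C^*$.

In the frictionless regime, a best barrier is a minimiser $\bar b$ of $W'$ on $[0,\infty)$. By Lemma 3.1, a larger $R$ means a smaller discounted ruin probability. Our task is therefore to compare the values of $R$ at the best pairs of different regimes.

## 4. Additional assumption

**Assumption 4.1.** Either $\eta\equiv0$, or $\eta$ is positive and log-convex on $(0,\infty)$.

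Every completely monotone density satisfies this assumption. It thus covers hyperexponential and Pareto claims and (tempered) stable processes, with or without a Brownian component.

Under Assumption 4.1 the best pair is unique (Lemma 6.2). It is known to be optimal among *all* admissible strategies in two cases:

- if $\gamma=\infty$ (Kyprianou et al., 2010, for $\kappa=0$; Loeffen, 2009a, for $\kappa>0$);
- if $\gamma<\infty$ and $\eta$ is completely monotone (Noba et al., 2018, for $\kappa=0$; Avanzi et al., 2020, for $\kappa>0$).

Our proofs do not use these facts. In the remaining cases, our statements concern the best strategy within the $(b_u,b_l)$ class.

## 5. Preliminary results on the shape of the scale function

**Theorem 5.1.** *Under Assumption 4.1, for every $q\ge0$, we have $W_q\in C^2(0,\infty)$, and*
$$
D:=W_q'^{\,2}-W_qW_q''
$$
*is strictly positive and log-convex on $(0,\infty)$.*

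We shall show that $(\log D)''$ solves a Volterra equation with non-negative data. The device of combining two renewal identities so that a log-convex kernel produces a sign is classical; see de Bruijn and Erdős (1953).

*Proof.* In this proof, $W$ stands for $W_q$.

*Step 1: Cramér–Lundberg processes with $\eta\in C^2[0,\infty)$.* Put
$$
\mathcal Gf=cf'-(\lambda+q)f+\eta*f,
$$
so that $(\mathcal Gf)'=\mathcal G(f')+f(0)\eta$. Differentiating (3.2) repeatedly shows that $W\in C^4[0,\infty)$, that $W(0)=1/c$, and that
$$
\mathcal GW=0,\qquad \mathcal GW'=-\eta/c,\qquad \mathcal GW''=-\eta'/c-W'(0)\eta. \tag{5.1}
$$
Since $W$ is log-concave,
$$
K(z,s):=W'(z)-W(z)\frac{W'(s)}{W(s)}\ge0,\qquad 0\le z\le s .
$$
Multiply the first identity of (5.1) by $W'(x)/W(x)$ and subtract the second. This gives
$$
\frac{cD(x)}{W(x)}=\frac{\eta(x)}c+\int_0^x\eta(x-z)K(z,x)\,dz. \tag{5.2}
$$
Hence $D>0$ on $[0,\infty)$.

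Define
$$
A=\frac{D'}D,\qquad B=\frac{W''-AW'}W,\qquad F_x(z)=A(x)W'(z)+B(x)W(z)-W''(z).
$$
Primes on $F_x$ refer to $z$. As $D'=W'W''-WW'''$, we have $F_x(x)=F_x'(x)=0$ for all $x$. Differentiating these two identities in $x$ gives
$$
B'=-A'\frac{W'}W,\qquad F_x''(x)=\frac{A'(x)D(x)}{W(x)}. \tag{5.3}
$$
It follows that $\partial_sF_s(z)=A'(s)K(z,s)$, and so
$$
F_x(z)=\int_z^xA'(s)K(z,s)\,ds. \tag{5.4}
$$

Now fix $x$. By (5.1), $\mathcal GF_x=a\eta+\eta'/c$ for some constant $a$. Evaluating this identity and its derivative at $z=x$ yields
$$
\int_0^x\eta(x-z)F_x(z)\,dz=a\eta(x)+\frac{\eta'(x)}c,
$$
$$
cF_x''(x)+\int_0^x\eta'(x-z)F_x(z)\,dz=a\eta'(x)+\frac{\eta''(x)}c .
$$
Let $\zeta=\eta'/\eta$, which is non-decreasing. Subtracting $\zeta(x)$ times the first equation from the second eliminates $a$. Inserting (5.3) and (5.4), we obtain
$$
\frac{cD(x)}{W(x)}A'(x)=\frac{\eta(x)\zeta'(x)}c+\int_0^xA'(s)\left[\int_0^s\eta(x-z)\big(\zeta(x)-\zeta(x-z)\big)K(z,s)\,dz\right]ds .
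$$
After division by $cD(x)/W(x)$, this is a linear Volterra equation for $A'$ whose kernel and forcing term are continuous and non-negative. Its Neumann series shows that $A'\ge0$. Thus $D$ is log-convex.

*Step 2: the general case.* The density $\eta$ is convex and integrable at infinity, hence non-increasing. Let $j_n$ be a smooth probability density supported in $[1/n,2/n]$, and put
$$
\eta_n(y)=\int\eta(y+s)j_n(s)\,ds+\tfrac12\sigma^2n^3e^{-ny}.
$$
This function is smooth on $[0,\infty)$, positive and integrable. It is log-convex, because sums and mixtures preserve log-convexity.

Let $\psi_n$ be the exponent with the same $c_0$, no Gaussian part and density $\eta_n$. The first term of $\eta_n$ is at most $\eta$ and converges to $\eta$. The second contributes $\sigma^2\theta^2/2+o(1)$ to $\psi_n(\theta)$. Hence $\psi_n\to\psi$ pointwise. For large $n$, $\psi_n$ takes positive values, so its premium rate is positive and Step 1 applies.

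Let $W_{(n)}$ and $D_n$ be the corresponding functions. By the continuity theorem for Laplace transforms and monotonicity, $W_{(n)}\to W$ locally uniformly on $(0,\infty)$. For $0<s<t$, log-concavity gives
$$
\int_s^t\frac{D_n}{W_{(n)}^2}\,dx\le\frac{W_{(n)}'(s)}{W_{(n)}(s)}\le\frac2s\log\frac{W_{(n)}(s)}{W_{(n)}(s/2)} .
$$
So the functions $D_n$ are locally bounded in $L^1$. Being non-negative and convex, they are locally uniformly bounded and locally equi-Lipschitz. A subsequence therefore converges locally uniformly to a continuous function $D_\infty\ge0$.

In the sense of distributions, $-(\log W)''=D_\infty/W^2$. Hence $W\in C^2(0,\infty)$ and $D=D_\infty$. The inequality $D(tx+(1-t)y)\le D(x)^tD(y)^{1-t}$ passes to the limit. It shows that if $D$ had one zero, it would vanish identically. Then $W$ would be an exponential function and $\psi$ would be affine, which is excluded. ∎

From now on $W=W_\delta$ again. Put $\rho=W/W'$.

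**Corollary 5.2.** *Under Assumption 4.1, $\rho$ is strictly increasing, and*
$$
\frac{W''}{W'}=\Theta(\rho)
$$
*for a concave, strictly increasing function $\Theta$. In particular, $W'$ is strictly convex.*

*Proof.* The function $\omega=1/\rho$ has derivative $-D/W^2<0$, and it decreases to $\phi_\delta$. The function $W''/W=\omega^2-D/W^2$ is locally Lipschitz, with derivative $-D'/W^2$ almost everywhere. Writing $W''/W=\Lambda(\omega)$, we get
$$
\Lambda'(\omega(x))=\frac{D'(x)}{D(x)}. \tag{5.5}
$$
The right side is non-decreasing in $x$ and $\omega$ is decreasing, so $\Lambda$ is concave. Hence $\Theta(r)=r\Lambda(1/r)$ is concave.

Suppose that $\Theta$ is not strictly increasing. By concavity, $W''/W'$ is then non-increasing for large $x$. Its limit is $\phi_\delta$, because $x^{-1}\log W'(x)\to\phi_\delta$. So the positive function $W'-\phi_\delta W$ is eventually non-decreasing. But by (3.1) this function equals $-(\phi_\delta/\delta)h_\delta'$, which is integrable. This is a contradiction. ∎

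That $\Theta$ is non-decreasing also follows from Loeffen and Renaud (2010). Its concavity is the new information.

## 6. The choice of $(b_u,b_l)$

The next lemma recovers the smoothness and first-order conditions of Avanzi et al. (2020) in the form we need. It does not use Assumption 4.1.

**Lemma 6.1.** *In every regime with friction, a best pair exists and $C^*>0$. With $k=1-C^*W'$, every best pair satisfies*
$$
\mathbb E\,k(u+\xi)=0,\qquad\int_l^uk(y)\,dy=\kappa,\qquad k(l)\ge0\ \text{ with equality if } l>0. \tag{6.1}
$$

*Proof.* If $\gamma=\infty$, we may restrict attention to $g\ge\kappa$. The function $C$ is continuous and is positive for large $g$. Also, $\langle W'\rangle\ge\frac12\langle1\rangle\inf_{y\ge u/2}W'(y)$, so $\limsup_{u\to\infty}\sup_lC\le0$. Hence a positive maximum is attained.

As a function of $(u,l)$, the quantity
$$
\langle k\rangle=\int_l^uk(y)\,dy+\mathbb E[\xi]\;\mathbb E\,k(u+\xi)
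$$
is at most $\kappa$, with equality at a best pair. Its derivative in $u$ is $\mathbb E\,k(u+\xi)$, which must vanish there if $u>l$. If $u=l$, then $\gamma<\infty$; the derivative is non-positive and equals $\kappa/\mathbb E[\xi]$, so it vanishes again. This proves the two equalities.

If both barriers are raised together, the derivative of $\langle k\rangle$ is $\mathbb E\,k(u+\xi)-k(l)=-k(l)$. This gives the last condition. ∎

**Lemma 6.2.** *Under Assumption 4.1, the best pair is unique in every regime, and*
$$
l=\min\{y\ge0:W'(y)\le1/C^*\}. \tag{6.2}
$$

*Proof.* The frictionless case follows from the strict convexity of $W'$. In the other cases, $k$ is strictly concave and $\{k\ge0\}$ is a compact interval containing $l$. It also contains $u$, since otherwise $k<0$ on $[u,\infty)$, contrary to (6.1).

By (6.1), $l$ is an endpoint of this interval. If it were the right endpoint, we would have $u=l$, $\gamma<\infty$ and $\mathbb E\,k(u+\xi)<0$. This proves (6.2). The equation $\int_l^uk=\kappa$ then determines $u$. ∎

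Under Assumption 4.1, we attach to the best pair of a regime with friction the probability density
$$
p(y)=\frac{W'(y)m(y)}{\langle W'\rangle}.
$$
Since $\langle W''\rangle=\mathbb E\,W'(u+\xi)-W'(l)$, condition (6.1) gives
$$
R=\int\rho\,p\,dy,\qquad S:=\int\Theta(\rho)\,p\,dy=\frac{1/C^*-W'(l)}{\langle W'\rangle}\ge0, \tag{6.3}
$$
and $S=0$ if $l>0$.

Formula (6.3) explains the main result. Regard $\Theta$ as a utility function. While $l>0$, optimisation holds the expected utility of $\rho$ at zero. Friction spreads out $p$, and concavity then forces the mean $R$ to rise. This is a mean-utility-preserving spread in the sense of Diamond and Stiglitz (1974), and the crossing argument below is of the type introduced by Karlin and Novikoff (1963).

## 7. Monotonicity of the discounted ruin probability

In this section we fix two different regimes with
$$
\kappa_1\le\kappa_2,\qquad\gamma_1\ge\gamma_2. \tag{7.1}
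$$
A subscript $i=1,2$ refers to the best pair of regime $i$.

**Lemma 7.1.** *Suppose that Assumption 4.1 holds and that regime 1 has friction. Then $C_2^*\le C_1^*$ and $l_2\le l_1$. Moreover, $I=\{y>0:p_2(y)<p_1(y)\}$ is an interval of positive length.*

*Proof.* We can write $\xi_2\overset d=\xi_1+Y$ with $Y\ge0$ independent of $\xi_1$. If $\gamma_1=\infty$, take $Y=\xi_2$. Otherwise let $Y$ be zero with probability $\phi_{\gamma_2+\delta}/\phi_{\gamma_1+\delta}$, and a copy of $\xi_2$ with the remaining probability. Conditioning on $Y$ and using the maximality of $C_1^*$, we get
$$
\mathbb E\int_{l_2}^{u_2+\xi_2}(1-C_1^*W')\,dy=\mathbb E\int_{l_2}^{(u_2+Y)+\xi_1}(1-C_1^*W')\,dy\le\kappa_1\le\kappa_2 .
$$
Thus $C_2^*\le C_1^*$, and (6.2) gives $l_2\le l_1$.

The set $I$ is a sublevel set of $m_2/m_1$ on $\{m_1>0\}$. This ratio is non-increasing on $(l_1,u_1)$, where $m_1=1$. If $\gamma_1=\infty$, that interval is all of $\{m_1>0\}$. If $\gamma_1<\infty$, the ratio is continuous, and on $(u_1,\infty)$ its logarithmic derivative is
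$$
\phi_{\gamma_1+\delta}-\phi_{\gamma_2+\delta}1_{\{y>u_2\}}\ge0 .
$$
In both cases $I$ is an interval.

Finally, $p$ determines $m$, and hence $l$, $u$ and $\gamma$. By (6.1) it also determines $C^*$ and $\kappa$. The two densities are therefore different, so $I$ has positive length. ∎

**Theorem 7.2.** *Suppose that Assumption 4.1 holds. Consider the best strategies of two different regimes satisfying (7.1), and let $0\le x\le\min(u_1,u_2)$.*

1. *We have $R_2\ge R_1$, and therefore*
$$
\mathbb E_x[e^{-\delta\tau_2}]\le\mathbb E_x[e^{-\delta\tau_1}]. \tag{7.2}
$$
2. *If $X$ is a Brownian motion with drift or a Cramér–Lundberg process with exponential claims, and $l_1,l_2>0$, then equality holds.*
3. *For every other $X$ with a completely monotone Lévy density, $R_2>R_1$. Thus (7.2) is strict for $x>0$.*

*Proof.* We prove part 1, and show along the way that $R_2>R_1$ if $\Theta$ is strictly concave.

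Suppose first that regime 1 is frictionless, so that $R_1=\rho(\bar b)$. If $\bar b=0$, then $R_2>\rho(0)$ by (6.3). If $\bar b>0$, then $W''(\bar b)=0$, and Jensen's inequality gives
$$
\Theta(R_2)\ge S_2\ge0=\Theta(R_1).
$$
Hence $R_2\ge R_1$, strictly if $\Theta$ is strictly concave.

Now suppose that regime 1 has friction. Let $x_1<x_2$ be the endpoints of $I$.

*Case $x_1=0$.* Both densities have mass one, so $x_2<\infty$. Then
$$
R_2-R_1=\int\big(\rho-\rho(x_2)\big)(p_2-p_1)\,dy>0 .
$$

*Case $x_1>0$.* We claim that $S_2\ge S_1$. If $l_1>0$, then $S_1=0\le S_2$. If $l_1=0$, then $l_2=0$ and $m_1(0+)=m_2(0+)=1$. Since $p_2\ge p_1$ near zero, we get $\langle W'\rangle_2\le\langle W'\rangle_1$. The claim then follows from (6.3) and $C_2^*\le C_1^*$.

If $x_2$ were infinite, we would have
$$
S_2-S_1=\int\big(\Theta(\rho)-\Theta(\rho(x_1))\big)(p_2-p_1)\,dy<0 .
$$
So $x_2<\infty$. Let $L$ be the affine function that agrees with $\Theta$ at $\rho(x_1)$ and $\rho(x_2)$. Its slope $\alpha$ is positive. By concavity, $\Theta(\rho)-L(\rho)$ is non-negative on $I$ and non-positive off $I$. Therefore
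$$
0\ge\int\big(\Theta(\rho)-L(\rho)\big)(p_2-p_1)\,dy=S_2-S_1-\alpha(R_2-R_1),
$$
with strict inequality if $\Theta$ is strictly concave. This gives $R_2\ge R_1$, and (7.2) follows from Lemma 3.1.

For part 2, let $\mu$ be the Brownian drift, or $1/\beta$ the mean claim. The scale function satisfies, respectively,
$$
\tfrac12\sigma^2W''+\mu W'=\delta W,\qquad cW''+(c\beta-\lambda-\delta)W'=\delta\beta W. \tag{7.3}
$$
In both cases $\Theta$ is affine. Hence $\Theta(R_i)=0$ whenever $l_i>0$, and $R_1=R_2$.

For part 3, $W$ is the difference of an exponential and a completely monotone function (Loeffen, 2009b, Theorem 2). Thus $\Theta$ is real-analytic, and it is either strictly concave or affine. If it is affine, then $W$ solves a second-order linear equation with constant coefficients. Taking Laplace transforms, $\psi-\delta$ is a quadratic polynomial divided by a polynomial of degree at most one. Degree zero gives Brownian motion. Degree one gives $\sigma=0$ and an exponential $\eta$. Both cases are excluded. ∎

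**Remark 7.3.** If $\sigma>0$ and the lower barriers are positive, the whole gain concerns ruin caused by a jump. To see this, replace $h_\delta$ in Appendix A by the creeping transform $\frac{\sigma^2}2(W'-\phi_\delta W)$ of $X$ (Kuznetsov et al., 2012). For $x\le u$, the discounted probability of ruin without deficit is then
$$
\frac{\sigma^2}2\big(W'(x)-SW(x)\big)=\frac{\sigma^2}2W'(x),
$$
which depends on neither $\kappa$ nor $\gamma$.

**Remark 7.4.** The restriction on $x$ cannot be dropped. Take Brownian motion with $\gamma_1=\gamma_2=\infty$, $\kappa_1=0<\kappa_2$ and $l_2>0$. A company with a large surplus drops at once to $\bar b$ in regime 1, and to $l_2<\bar b$ in regime 2. By part 2, inequality (7.2) is then strictly reversed.

## 8. Necessity of the additional assumption

**Theorem 8.1.** *Let $\eta$ be continuous, strictly decreasing and integrable on $(0,\infty)$, but not log-convex. Then there are $c,\delta,\kappa>0$ with the following property. In the Cramér–Lundberg model with premium rate $c$, every best pair of regime $(\kappa,\infty)$ has a strictly smaller $R$ than every best frictionless barrier, and all these barriers are positive. Thus (7.2) is strictly reversed.*

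*Proof. Step 1: choice of an interval.* Write $\eta=G(\bar\eta)$. If $G$ were convex, the logarithmic derivative $-G'(\bar\eta)$ of $\eta$ would be non-decreasing. So $G$ is not convex. There are therefore an interval $[t_1,t_2]\subset(0,\lambda)$ and an affine function $L$ such that $G-L$ vanishes at $t_1$ and $t_2$ and has a positive maximum between them. Let $\bar\eta(b)$ be the smallest maximiser.

Choose $l_0<b<u_0$, with $\bar\eta([l_0,u_0])\subset[t_1,t_2]$, such that the mean of $\bar\eta$ over $[l_0,u_0]$ is $\bar\eta(b)$. Averaging $(G-L)(\bar\eta)$ over this interval shows that the mean $a$ of $\eta$ is less than $\eta(b)$. Hence $a=\eta(b_0)$ for some $b_0>b$, and
$$
\bar\eta(b_0)<\frac1{u_0-l_0}\int_{l_0}^{u_0}\bar\eta(y)\,dy. \tag{8.1}
$$

The function $N(x)=\bar\eta(x)+ax$ is strictly convex and minimal at $b_0$, and $N(l_0)=N(u_0)$. Put
$$
\kappa_0=\int_{l_0}^{u_0}\big(N(l_0)-N\big)\,dy>0,\qquad J(u,l)=\frac{\kappa_0+\int_l^uN\,dy}{u-l}.
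$$
Then $J\ge N(l_0)$, with equality only at $(u_0,l_0)$. The sublevel sets of $J$ are compact, since $J\ge\kappa_0/g+a(l+u)/2$.

*Step 2: a large premium rate.* Take $\delta=n$, $c=n^2/a$ and $\kappa=\kappa_0/n$. By (3.2), the function $U=cW$ satisfies $U(0)=1$ and
$$
cU'=\delta U+\bar\eta+\bar\eta*U',\qquad0\le\bar\eta*U'\le\lambda(U-1). \tag{8.2}
$$
Hence $\delta U\le cU'\le(\delta+\lambda)U$, which gives
$$
e^{ax/n}\le U(x)\le e^{ax/n+\lambda ax/n^2}.
$$
It follows that $N_n:=cU'-n$ satisfies $N_n\ge N$, and that $N_n\to N$ locally uniformly. The minimisers of $W'$, which are those of $N_n$, therefore converge to $b_0$.

In regime $(\kappa,\infty)$, a best pair minimises
$$
J_n(u,l):=\frac{c^2}C-n=\frac{\kappa_0+\int_l^uN_n\,dy}{g-\kappa}
$$
over $g>\kappa$. We have $J_n\ge J$ and $J_n(u_0,l_0)\to J(u_0,l_0)$. So the best pairs converge to $(u_0,l_0)$.

Finally, (8.2) gives
$$
\frac cR-\delta=\frac{\langle\bar\eta+\bar\eta*U'\rangle}{\langle U\rangle}.
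$$
This converges to the left side of (8.1) in the frictionless regime, and to the right side in regime $(\kappa,\infty)$. The claim follows for large $n$. ∎

Theorems 7.2 and 8.1 together give a characterisation.

**Corollary 8.2.** *In the Cramér–Lundberg model with a continuous, strictly decreasing claim density, the conclusion of Theorem 7.2(1) holds for all $c$ and $\delta$ if and only if the density is log-convex.*

**Remark 8.3.** Consider claims with hazard rate $1+e^{-y^2}$. Their tail is log-convex, so $W'$ is convex (Loeffen and Renaud, 2010). It is then non-decreasing beyond the best upper barrier, and the criteria of Loeffen (2008, 2009a) show that both strategies in Theorem 8.1 are optimal among all strategies. However, $(\log\eta)''(0)=-1$. So for suitable $c$ and $\delta$, a fixed cost increases the discounted ruin probability of a fully optimal company.

## 9. Other discount rates and the limit $\kappa\downarrow0$

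We now let the company optimise at rate $\delta$, while ruin is discounted at rate $q$.

**Lemma 9.1.** *Suppose that Assumption 4.1 holds, that $\gamma<\infty$, and that the best barrier $b^*=l=u$ of regime $(0,\gamma)$ is positive. Let $R_q(\kappa)$ be the value of $R_q$ at the best pair of regime $(\kappa,\gamma)$. For every $q\ge0$ there is $M_q>0$ such that*
$$
R_q(\kappa)=R_q(0)+M_q(\phi_{\gamma+q}-\phi_{\gamma+\delta})\kappa+o(\kappa),\qquad\kappa\downarrow0 .
$$

*Proof.* At $\kappa=0$ we have $\langle W''\rangle=0$. As $W''$ is strictly increasing, $W''(b^*)<0$. Using $(b^*,b^*)$ as a competitor shows that $C^*(\kappa)\to C^*(0)$. By (6.1) and (6.2), both barriers tend to $b^*$, and
$$
\kappa\sim\tfrac12C^*(0)\,|W''(b^*)|\,g^2. \tag{9.1}
$$

Write $\phi=\phi_{\gamma+q}$, $\varepsilon_q=\phi g^2/2$ and $H_f(b)=\int_b^\infty e^{-\phi(y-b)}f(y)\,dy$. For continuous $f$ with $H_{|f|}$ finite,
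$$
\begin{aligned}
e^{-\phi g}\langle f\rangle_q&=H_f(l)-\int_l^u\big(e^{-\phi(y-l)}-e^{-\phi g}\big)f(y)\,dy\\
&=H_f(l)-\varepsilon_qf(l)+o(g^2)\\
&=e^{-\phi\varepsilon_q}H_f(l+\varepsilon_q)+o(g^2).
\end{aligned}
$$

Take first $q=\delta$ and $f=W''$. The left side is zero, while $H_f(b^*)=0$ and $H_f'(b^*)=-W''(b^*)>0$. Hence $l+\varepsilon_\delta=b^*+o(g^2)$.

Now take $f=W_q$ and $f=W_q'$, and put $r_q=H_{W_q}/H_{W_q'}$. We obtain
$$
R_q(\kappa)=r_q(b^*+\varepsilon_q-\varepsilon_\delta)+o(g^2).
$$
The number $r_q(b)$ is a weighted mean of $W_q/W_q'$ over $(b,\infty)$, and this ratio is strictly increasing by Theorem 5.1. Thus $r_q'=(r_qW_q'-W_q)/H_{W_q'}>0$. The result follows from (9.1). ∎

**Corollary 9.2.** *In the setting of Lemma 9.1, let $0<x<b^*$. A sufficiently small cost strictly decreases $\mathbb E_x[\tau]$. For fixed $q$, it strictly increases $\mathbb E_x[e^{-q\tau}]$ if $0<q<\delta$, and strictly decreases it if $q>\delta$.*

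This follows from Lemmas 3.1 and 9.1. For $q>\delta$, it is the monotonicity in $\gamma$ that fails.

**Corollary 9.3.** *For every positive $q\ne\delta$, inequality (7.2) with $e^{-q\tau_i}$ in place of $e^{-\delta\tau_i}$ is false in general, already for Brownian motion.*

*Proof.* Let $\psi(\theta)=\theta^2+\mu\theta$ with $\mu>0$, so that $\bar b>0$. Put $\Delta_q=\sqrt{q+\mu^2/4}$. The function $W_q$ and its derivatives are combinations of $e^{(-\mu/2\pm\Delta_q)y}$. For such functions, and for $l=u=b$, direct integration gives
$$
\langle f\rangle_q=\text{const}\cdot f(b+d_q),\qquad d_q=\frac1{\Delta_q}\operatorname{arsinh}\frac{\Delta_q}{\sqrt\gamma},
$$
where the constant depends on neither $f$ nor $b$. For large finite $\gamma$ it follows that $b^*=\bar b-d_\delta>0$. Corollary 9.2 then settles the case $q<\delta$.

Moreover, $R_q=(W_q/W_q')(\bar b+d_q-d_\delta)$ in regime $(0,\gamma)$. Since $d_q$ is strictly decreasing in $q$, this is less than the frictionless value $(W_q/W_q')(\bar b)$ when $q>\delta$. ∎

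## 10. Illustrations

### 10.1. Two models in which friction is neutral

By (7.3), in every regime with $b_l>0$ and for $x\le b_u$,
$$
\mathbb E_x[e^{-\delta\tau}]=Z_\delta(x)-\mu W(x)
$$
for Brownian motion, and
$$
\mathbb E_x[e^{-\delta\tau}]=Z_\delta(x)-\Big(c-\frac{\lambda+\delta}\beta\Big)W(x)
$$
for exponential claims. Without friction, the first formula amounts to the classical identity $V(\bar b)=\mu/\delta$; see Gerber and Shiu (2004). Here it persists although both barriers move with $\kappa$ and $\gamma$.

### 10.2. A model in which friction protects

The numerical study of Avanzi et al. (2020) uses a diffusion with mixed exponential claims. Part 3 of Theorem 7.2 applies to it. Rarer decisions therefore strictly reduce the discounted ruin probability for $0<x\le\min(u_1,u_2)$, even though their figures show both barriers falling.

### 10.3. A model in which friction harms

Consider the Cramér–Lundberg model with Erlang claims, $\eta(y)=\lambda\beta^2ye^{-\beta y}$. The equation $\psi=\delta$ has roots $r_1>0>r_2>-\beta>r_3$, and $W(x)=\sum_ja_je^{r_jx}$. The coefficients $a_j=1/\psi'(r_j)$ have signs $+,-,+$. Identity (5.2) still holds, so $D>0$ on $(0,\infty)$. Expanding in exponentials gives
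$$
DD''-D'^2=W(x)\,a_1a_2a_3\,e^{(r_1+r_2+r_3)x}\prod_{i<j}(r_i-r_j)^2<0 .
$$
By (5.5), $\Theta$ is now strictly convex.

Suppose that $\bar b>0$. Then $\Theta$ vanishes at $\rho(\bar b)$. It is positive beyond this point, since otherwise $W'$ would decrease just to the right of $\bar b$. For a best pair with $b_l>0$ in any regime with friction, (6.1) gives $S=0$, and Jensen's inequality gives $\Theta(R)<0$. Hence $R<\rho(\bar b)$. Every such strategy thus has a strictly larger discounted ruin probability than the best frictionless barrier, for $x\le\min(\bar b,b_u)$.

## 11. Conclusion

For a log-convex Lévy density and an initial surplus at or below the upper barriers, fixed costs and infrequent decisions never increase the discounted ruin probability of the best $(b_u,b_l)$ strategy. The effect is governed by the curvature of $\log(W'^2-WW'')$, and it can vanish or reverse with the claim distribution. It also depends on measuring ruin at the shareholders' own discount rate.

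For $q>\delta$, we have shown only that a sufficiently small cost lowers $\mathbb E_x[e^{-q\tau}]$, in the setting of Lemma 9.1. We do not know whether this quantity is non-increasing over the whole range of $\kappa$.

## References

Albrecher, H., Cheung, E.C.K., Thonhauser, S., 2011. Randomized observation periods for the compound Poisson risk model: dividends. *ASTIN Bulletin* 41, 645–672.

Albrecher, H., Ivanovs, J., Zhou, X., 2016. Exit identities for Lévy processes observed at Poisson arrival times. *Bernoulli* 22, 1364–1382.

Avanzi, B., Lau, H., Wong, B., 2020. Optimal periodic dividend strategies for spectrally negative Lévy processes with fixed transaction costs. arXiv:2004.01838.

Avram, F., Palmowski, Z., Pistorius, M.R., 2015. On Gerber–Shiu functions and optimal dividend distribution for a Lévy risk process in the presence of a penalty function. *Annals of Applied Probability* 25, 1868–1935.

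de Bruijn, N.G., Erdős, P., 1953. On a recursion formula and on some Tauberian theorems. *Journal of Research of the National Bureau of Standards* 50, 161–164.

de Finetti, B., 1957. Su un'impostazione alternativa della teoria collettiva del rischio. *Transactions of the XVth International Congress of Actuaries* 2, 433–443.

Diamond, P.A., Stiglitz, J.E., 1974. Increases in risk and in risk aversion. *Journal of Economic Theory* 8, 337–360.

Gerber, H.U., Lin, X.S., Yang, H., 2006. A note on the dividends-penalty identity and the optimal dividend barrier. *ASTIN Bulletin* 36, 489–503.

Gerber, H.U., Shiu, E.S.W., 2004. Optimal dividends: analysis with Brownian motion. *North American Actuarial Journal* 8(1), 1–20.

Hernández, C., Junca, M., Moreno-Franco, H., 2018. A time of ruin constrained optimal dividend problem for spectrally one-sided Lévy processes. *Insurance: Mathematics and Economics* 79, 57–68. arXiv:1608.02550.

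Karlin, S., Novikoff, A., 1963. Generalized convex inequalities. *Pacific Journal of Mathematics* 13, 1251–1279.

Kuznetsov, A., Kyprianou, A.E., Rivero, V., 2012. The theory of scale functions for spectrally negative Lévy processes. In: *Lévy Matters II*. Springer, 97–186.

Kyprianou, A.E., Rivero, V., Song, R., 2010. Convexity and smoothness of scale functions and de Finetti's control problem. *Journal of Theoretical Probability* 23, 547–564.

Loeffen, R.L., 2008. On optimality of the barrier strategy in de Finetti's dividend problem for spectrally negative Lévy processes. *Annals of Applied Probability* 18, 1669–1680.

Loeffen, R.L., 2009a. An optimal dividends problem with transaction costs for spectrally negative Lévy processes. *Insurance: Mathematics and Economics* 45, 41–48.

Loeffen, R.L., 2009b. An optimal dividends problem with a terminal value for spectrally negative Lévy processes with a completely monotone jump density. *Journal of Applied Probability* 46, 85–98.

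Loeffen, R.L., Renaud, J.-F., 2010. De Finetti's optimal dividends problem with an affine penalty function at ruin. *Insurance: Mathematics and Economics* 46, 98–108.

Noba, K., Pérez, J.-L., Yamazaki, K., Yano, K., 2018. On optimal periodic dividend strategies for Lévy risk processes. *Insurance: Mathematics and Economics* 80, 29–44.

Renaud, J.-F., 2023. A note on the optimal dividends problem with transaction costs in a spectrally negative Lévy model with Parisian ruin. arXiv:2309.17152.

Thonhauser, S., Albrecher, H., 2007. Dividend maximization under consideration of the time value of ruin. *Insurance: Mathematics and Economics* 41, 163–184.

## Appendix A. Proof of Lemma 3.1

In the frictionless regime the first two formulas are classical; see Hernández et al. (2018, Section 4.1). In any other regime, let $T$ be the first time at which a payment is allowed and $X\ge u$. For $0\le x\le u$,
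$$
\mathbb E_x\big[e^{-qT};\,X(T)-u\in dy,\ T<\tau_0\big]=\frac{W_q(x)}{\mathbb E\,W_q(u+\xi)}\,\mathbb P(\xi\in dy).
$$
For $\gamma<\infty$, this is identity (17) of Albrecher, Ivanovs and Zhou (2016). For $\gamma=\infty$, it is the two-sided exit identity.

Take $q=\delta$. The strong Markov property at $T$ gives
$$
V(x)=\frac{W(x)}{\mathbb E\,W(u+\xi)}\big(\langle1\rangle-\kappa+V(l)\big).
$$
Setting $x=l$ and solving yields $V=CW$.

Next let $\Psi(x)=\mathbb E_x[e^{-q\tau}]$. The controlled and uncontrolled processes agree before $T$, so
$$
\Psi(x)-h_q(x)=\frac{W_q(x)}{\mathbb E\,W_q(u+\xi)}\big(\Psi(l)-\mathbb E\,h_q(u+\xi)\big).
$$
Setting $x=l$ and solving yields
$$
\Psi=h_q-W_q\frac{\langle h_q'\rangle_q}{\langle W_q'\rangle_q}.
$$
By (3.1), this equals $Z_q-qR_qW_q$.

Finally, in every regime,
$$
\frac{1-\Psi(x)}q=R_qW_q(x)-\int_0^xW_q(y)\,dy .
$$
Let $q\downarrow0$. The left side increases to $\mathbb E_x[\tau]$. On the right, $W_q$ and $W_q'$ converge pointwise to $W_0$ and $W_0'$. In a regime with friction, $\langle W_q'\rangle_q=\mathbb E\,W_q(u+\xi)-W_q(l)$, and $W_q\le W_{q_0}$ for $q\le q_0<\gamma$. Dominated convergence gives $R_q\to R_0$, which proves the last formula. ∎
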